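# Admissible Complete Classes for Rerandomization under General Losses and Outcome Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhong and Rubin gave a sufficient condition and a different necessary condition for a balance criterion to be admissible with respect to finitely many imbalance measures. We close the gap between the two, and extend their theorem to infinite families under a uniform integrability condition that is best possible for linear spaces. We then determine exactly which criteria are asymptotically admissible, with no invariance restriction, for any compact family of symmetric monotone losses and all outcome models, linear or not, with $R^2$ bounded away from one. Every other criterion is strictly improved, for all these losses and all informative outcome models at once, by the solution of a convex program. Quadratic criteria are always admissible, but with two or more covariates they are complete only for squared error. Tiered criteria and balance table checks can be improved in variance and in quantile ranges simultaneously.

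*Keywords: Randomized experiments; complete class; Hermite expansion; statistical decision theory*

## 1 Introduction

Rerandomization discards treatment assignments until one meets a balance criterion chosen in advance (Morgan and Rubin, 2012). Once the acceptance probability is fixed, the experimenter must choose the criterion without knowing how the outcomes depend on the covariates. A minimal requirement is that no other criterion does better for every possible dependence.

Zhong and Rubin (ZR, 2024) formalize this requirement as admissibility. For finitely many imbalance measures, their main theorem says that thresholding a sum with positive weights is sufficient, and thresholding a sum with nonnegative weights is necessary. They deduce that weighted Mahalanobis distances give an admissible complete class for the asymptotic variance, among conditionally affinely invariant criteria. Related work finds oracle, Bayes or minimax quadratic criteria (Lu et al., 2023; Schindl and Branson, 2024; Liu et al., 2025; Han and Deng, 2026). These optimality results concern second moments of finitely many covariates.

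Two natural problems involve infinitely many imbalance measures. The first arises when precision is measured by something other than variance, such as the quantile ranges studied by Li et al. (2018). The second arises when the regression of outcomes on covariates is unrestricted, which motivates kernel criteria (Kallus, 2018; Li et al., 2021). We know of no earlier complete class for either problem. Our main result, Theorem 3, gives the admissible complete class for both together. It rests on an extension of ZR's theorem to infinite families, Theorem 1.

Several ideas are borrowed. The separation argument in Theorem 1 follows Stein (1955), and its converse uses the splitting method of Kadec and Pełczyński (1962). Theorem 2 adapts the sequences of weights of Wald and Wolfowitz (1951) and Che et al. (2024). The form of our class, a possibly infinite mixture plus a quadratic term, has a finite-dimensional precedent in the complete classes of tests of Brown and Marden (1989). Proposition 1 follows the representation of limits of tests (van der Vaart, 1998, Ch. 15). The key additional step is a dimension-free comparison of the $L^1$ and $L^2$ norms on the cone generated by the conditional risks. Such comparisons are classical for Gaussian polynomials of bounded degree (Janson, 1997), but our cone involves unbounded degrees.

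Section 2 reviews the framework. Section 3 treats arbitrary families of imbalance measures. Section 4 derives the admissible complete class, and Section 5 applies it to quadratic and intersection criteria. Section 6 concludes. Proofs are in the Supplementary Material.

## 2 A Review of Admissible Rerandomization

Let a randomization be drawn from an arbitrary probability space, and fix $p\in(0,1)$. A criterion is a measurable function $\varphi$ with values in $[0,1]$, giving the probability that a draw is accepted. If $\mathbb E\varphi>p$, then $p\varphi/\mathbb E\varphi$ generates the same design. We therefore work with
$$\mathcal C=\{\varphi:\mathbb E\varphi=p\},\qquad \mathbb E[\zeta\mid\varphi]=\mathbb E[\zeta\varphi]/p,$$
and identify functions that agree almost surely.

Let $\{\zeta_\theta:\theta\in\Theta\}$ be integrable imbalance measures. A criterion $\psi$ *dominates* $\varphi$ if $\mathbb E[\zeta_\theta\mid\psi]\le\mathbb E[\zeta_\theta\mid\varphi]$ for all $\theta$, strictly for some $\theta$. An undominated criterion is *admissible*. A class is *complete* if each criterion outside it is dominated by a member, and *admissible complete* if its members are also admissible.

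We say that $\varphi$ *thresholds* $F$ if, for some $a\in\mathbb R$, $\varphi=1$ on $\{F<a\}$ and $\varphi=0$ on $\{F>a\}$. For $\Theta=\{1,\dots,M\}$, Theorem 2 of ZR concerns criteria that threshold $\sum_m\pi_m\zeta_m$. Those with all $\pi_m>0$ are admissible, and those with all $\pi_m\ge0$ form a complete class.

**Example 1 (ReWM).** Let $Z$ be the standard normal limit of the orthonormalized covariate contrasts. Divide its coordinates into tiers of sizes $k_1,\dots,k_M$, with squared lengths $D_1,\dots,D_M$. Rerandomization with weighted Mahalanobis distances uses $I(\sum_m\pi_mD_m\le a)$. This is the class recommended by ZR.

**Example 2 (ReMT and ReP).** The tiered criterion of Morgan and Rubin (2015) is $\prod_mI(D_m\le a_m)$. The balance table check (Zhao and Ding, 2024) has the limit $\prod_mI(|t_m|\le a_m)$, where the $t_m$ are linear forms in $Z$. ZR show that these intersection criteria are inadmissible for variance.

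## 3 A Complete Class Theorem for Arbitrary Imbalance Measures

### 3.1 Infinite Families

Let $\mathcal K$ be the closure in $L^1$ of the finite nonnegative combinations of the centered measures $\bar\zeta_\theta=\zeta_\theta-\mathbb E\zeta_\theta$. If $\mathcal K$ is a linear space, no criterion dominates another and the problem is trivial. Define the regret of $\varphi$ for $F$ by
$$\Gamma_\varphi(F)=\max_{\psi\in\mathcal C}\mathbb E[F(\varphi-\psi)].$$

**Condition 1.** The set $\{F\in\mathcal K:\|F\|_1\le1\}$ is uniformly integrable.

This holds automatically when $\Theta$ is finite.

**Theorem 1.** *Let $\Theta$ be arbitrary.*

*(i) The admissible criteria form a complete class. It contains every $\varphi\in\mathcal C$ that thresholds an $F\in\mathcal K$ with a continuous distribution.*

*(ii) Suppose that Condition 1 holds and $\mathcal K$ is not a linear space. If $\varphi\in\mathcal C$ thresholds no nonzero $F\in\mathcal K$, then $\varphi$ is inadmissible, and there is $\Delta>0$ such that*
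$$\Gamma_\varphi(F)\ge\Delta\|F\|_1\quad\text{for all }F\in\mathcal K.\tag{1}$$

*(iii) Let $\mathcal V$ be a linear space of centered integrable functions whose $L^1$ unit ball is not uniformly integrable. Then some family in $\mathcal V$, whose cone $\mathcal K$ is not a linear space, has an admissible criterion with $0<\varphi<1$ everywhere.*

The criterion in (iii) thresholds only constants. Thus thresholding is necessary for every nontrivial family drawn from $\mathcal V$ exactly when the unit ball of $\mathcal V$ is uniformly integrable.

### 3.2 Finite Families

For finite families we can also determine how ties must be broken.

**Theorem 2.** *Let $\zeta=(\zeta_1,\dots,\zeta_M)$. A criterion $\varphi\in\mathcal C$ is admissible if and only if there are $J\le M$ vectors $\pi^{(1)},\dots,\pi^{(J)}\in[0,\infty)^M$, whose sum has all coordinates positive, and $a_1,\dots,a_J\in[-\infty,\infty]$ such that*
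$$\varphi=\begin{cases}1,&(\pi^{(1)}\cdot\zeta,\dots,\pi^{(J)}\cdot\zeta)<_{\rm lex}(a_1,\dots,a_J),\\0,&(\pi^{(1)}\cdot\zeta,\dots,\pi^{(J)}\cdot\zeta)>_{\rm lex}(a_1,\dots,a_J),\end{cases}$$
*where $<_{\rm lex}$ is the lexicographic order.*

**Example 3.** Neither of ZR's conditions is exact. Let $\zeta_1\sim{\rm Bernoulli}(1/2)$ and $\zeta_2\sim N(0,1)$ be independent, with $p=1/4$. The criterion $I(\zeta_1=0,\zeta_2\le0)$ is admissible but thresholds no sum with positive weights. It dominates $I(\zeta_1=0,\zeta_2>0)$, which thresholds $\zeta_1$.

## 4 Rerandomization under General Losses and Outcome Models

### 4.1 The Limiting Problem

Let $k\in\{1,2,\dots,\infty\}$, and let $Z=(Z_j)_{j\le k}$ and $\epsilon$ consist of independent standard normal variables. For $\rho$ with Euclidean norm $|\rho|\le1$, put
$$T_\rho=\langle\rho,Z\rangle+\sqrt{1-|\rho|^2}\,\epsilon .$$
From now on $\mathcal C$ consists of all criteria $\varphi(Z)$ with mean $p$. For finite $k$, the law of $T_\rho$ given acceptance is the limit that ZR use for the standardized estimator in tiered, stratified and factorial designs, with $R^2=|\rho|^2$.

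Let $\mathcal A$ be the set of positive semidefinite $k\times k$ matrices with finite Hilbert–Schmidt norm $\|A\|=(\sum A_{jl}^2)^{1/2}$. Write
$$Q_A=\sum_{j,l}A_{jl}\{Z_jZ_l-I(j=l)\}.$$
The series converges in $L^2$, and $\mathbb E[Q_AQ_B]=2\operatorname{tr}(AB)$.

We first show that this problem represents all criteria in a two-arm experiment, however they use the covariates. Let the units $(x_i,Y_i(0),Y_i(1))$ be independent and identically distributed, with square integrable outcomes. Let $W$ be a complete randomization with treated fraction $\lambda_n\to\lambda\in(0,1)$. Fix the law of $x$ and orthonormal mean-zero functions $(e_j(x))_{j\le k}$.

Suppose that $Y(1)/\lambda+Y(0)/(1-\lambda)$ has variance $v>0$, and let $U$ be its standardization. An *outcome model with parameter* $\rho$ is one with $\mathbb E[U\mid x]=\sum_j\rho_je_j(x)$. If $1,e_1,e_2,\dots$ is a basis of the square integrable functions of $x$, this imposes no restriction. With $\hat\tau$ the difference in means and $\tau$ the sample average effect, put
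$$T_n=\frac{\sqrt n(\hat\tau-\tau)}{\sqrt{\lambda(1-\lambda)v}},\qquad w_i=\frac{W_i-\lambda_n}{\sqrt{n\lambda_n(1-\lambda_n)}}.$$
A criterion at sample size $n$ is any measurable $\varphi_n(x_1,\dots,x_n,W)\in[0,1]$ whose acceptance probability given the covariates is $p$.

**Proposition 1.** *(i) Every sequence $(\varphi_n)$ has a subsequence and a $\varphi\in\mathcal C$ such that, for every outcome model, the law of $T_n$ under $\varphi_n$ converges along the subsequence to the law of $T_\rho$ under $\varphi$.*

*(ii) Every $\varphi\in\mathcal C$ is the limit, in this sense, of a full sequence.*

*(iii) If $\varphi=I(Q_A\le a)\in\mathcal C$ with $A\in\mathcal A\setminus\{0\}$, the sequence can be chosen with $\mathbb E|\varphi_n-I(G_n\le a)|\to0$, where*
$$G_n=\sum_{i\ne i'}w_iw_{i'}h_A(x_i,x_{i'}),\qquad h_A(x,x')=\sum_{j,l}A_{jl}e_j(x)e_l(x').$$

### 4.2 The Admissible Complete Class

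A *loss* is an even function $L:\mathbb R\to\mathbb R$, nondecreasing on $[0,\infty)$, with $0<\operatorname{var}L(\epsilon)<\infty$. By monotonicity, $c_2(L)=\operatorname{cov}(L(\epsilon),\epsilon^2)$ is positive. Fix a nonempty family $\mathcal L$ of losses that is compact in the norm $\|L(\epsilon)\|_2$. Any single loss qualifies, such as $|x|^q$ with $q>0$. So does $\{I(|x|>t):t_0\le t\le t_1\}$ with $0<t_0\le t_1<\infty$.

Fix $r\in(0,1)$. We compare criteria by the risks
$$\mathcal R(\varphi;L,\rho)=\mathbb E[L(T_\rho)\mid\varphi],\qquad L\in\mathcal L,\quad|\rho|\le r.$$
The corresponding centered imbalance measures are
$$\zeta_{L,\rho}=\mathbb E[L(T_\rho)\mid Z]-\mathbb EL(\epsilon).$$
For squared error, $\zeta_{L,\rho}=Q_{\rho\rho^\top}$ is homogeneous in $\rho$, so the bound $r$ has no effect.

Let $\Pi$ be the set of $\sigma$-finite Borel measures $\pi$ on $\mathcal L\times\{0<|\rho|\le r\}$ with
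$$\iint\langle\rho,\rho'\rangle^2\,d\pi\,d\pi<\infty.$$
Lemma S3 shows that $\int\zeta_{L,\rho}\,d\pi$ then converges in $L^2$. Let $\mathcal C^*$ consist of the criteria
$$I\left(Q_A+\int\zeta_{L,\rho}\,d\pi\le a\right),\qquad A\in\mathcal A,\quad\pi\in\Pi,\quad(A,\pi)\ne(0,0),\tag{2}$$
with $a$ chosen to give acceptance probability $p$. Such an $a$ always exists, by Lemma S4.

**Theorem 3.** *Let $1\le k\le\infty$.*

*(i) A criterion is admissible if and only if it belongs to $\mathcal C^*$, and $\mathcal C^*$ is complete.*

*(ii) If $\varphi\in\mathcal C\setminus\mathcal C^*$, then $\delta(\varphi)=\inf\{\Gamma_\varphi(F):F\in\mathcal K,\|F\|_2=1\}$ is positive. For every $B\in\mathcal A$ with $0<\sqrt2\|B\|<\delta(\varphi)$, the convex program*
$$\text{minimize}\quad\Gamma_\varphi(F)-\mathbb E[FQ_B]\quad\text{over }F\in Q_B+\mathcal K\tag{3}$$
*has a solution. The criterion $\psi$ that thresholds any solution belongs to $\mathcal C^*$ and satisfies*
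$$\mathcal R(\psi;L,\rho)\le\mathcal R(\varphi;L,\rho)-\frac{c_2(L)}p\,\rho^\top B\rho\qquad\text{for all }L\in\mathcal L,\ |\rho|\le r.\tag{4}$$

*(iii) Suppose in addition that $k=k_1+\dots+k_M<\infty$, $\varphi$ is a function of $D_1,\dots,D_M$, and $B$ is a multiple of the identity. Then $\psi$ can be chosen as a function of $D_1,\dots,D_M$.*

Taking $B$ diagonal with positive entries makes the improvement strict for every loss and every $\rho\neq0$. At $\rho=0$ all criteria have the same risk. For squared error, part (iii) recovers the completeness of ReWM in the setting of ZR.

## 5 Quadratic and Intersection Criteria

Call $I(Q_A\le a)\in\mathcal C$, with $A\in\mathcal A\setminus\{0\}$, a *quadratic criterion*.

**Corollary 1.** *(i) Quadratic criteria are admissible for every $\mathcal L$. For squared error they are the only admissible criteria, and*
$$\delta(\varphi)\ge c\inf_{\psi\in\mathcal C^*}(\mathbb E|\varphi-\psi|)^3$$
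*for an absolute constant $c>0$.*

*(ii) If $k=\infty$, the quadratic criteria with $\operatorname{tr}A<\infty$ are not complete. They omit the admissible criterion $I\{\sum_j(Z_j^2-1)/j\le a\}$.*

*(iii) If $k\ge2$, the quadratic criteria are complete if and only if every $L\in\mathcal L$ has the form $b_0+b_1x^2$ almost everywhere. Otherwise, for any $M\ge2$ finite tiers, some admissible function of $D_1,\dots,D_M$ is not quadratic.*

For finite $k$ and squared error, the role of quadratic forms is already apparent from Example 5 of ZR and from Liu et al. (2025). Part (ii) shows that the direct extension to $k=\infty$ fails. Convergent sums $\sum_m\pi_mD_m$ have finite trace, as do the Bayes criteria for squared error under proper priors on $\rho$. The missing criteria are implemented by the U-statistics of Proposition 1(iii). Part (iii) shows that the completeness of ReWM is special to squared error, even among criteria based on $D_1,\dots,D_M$.

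The inadmissibility of intersection criteria, by contrast, holds for every loss. The *central $1-\alpha$ quantile range* is the symmetric interval containing $T_\rho$ with probability $1-\alpha$ given acceptance.

**Corollary 2.** *Let $\varphi=\prod_{m=1}^MI\{q_m(Z)\le1\}\in\mathcal C$, where the $q_m$ are positive semidefinite quadratic forms in finitely many coordinates.*

*(i) For every $\mathcal L$ and $r<1$, $\varphi$ is admissible if and only if it equals one of its factors.*

*(ii) Otherwise, given $r<1$ and $\alpha_0\in(0,1/2)$, a single criterion with the same acceptance probability has strictly smaller variance and strictly shorter central $1-\alpha$ quantile ranges, for all $\alpha\in[\alpha_0,1-\alpha_0]$ and all $0<|\rho|\le r$.*

The next two examples show that the restrictions $r<1$ and $\alpha_0>0$ are needed.

**Example 4 (Perfect prediction).** Take $L(x)=|x|$ and allow $|\rho|=1$. For linearly independent forms $t_1,t_2$,
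$$I(|t_1|\le1,\ |t_2|\le1)=I(|t_1+t_2|+|t_1-t_2|\le2).$$
Up to a constant, the sum on the right is a positive combination of two measures $\zeta_{L,\rho}$ with $|\rho|=1$. By Theorem 1(i), this balance table check is admissible.

**Example 5 (Extreme levels).** Let $\varphi$ be the indicator of a compact symmetric convex set $K$ in finitely many coordinates, and let $\psi\ne\varphi$ have the same mean. Then $\psi$ accepts points outside $K$. So there are a unit vector $u$ and $h'>h=\max_{z\in K}\langle u,z\rangle$ with $\eta=\Pr(\langle u,Z\rangle>h'\mid\psi)>0$. For $\rho=ru$ and $\sigma=\sqrt{1-r^2}$,
$$\frac{\Pr(|T_\rho|>t\mid\psi)}{\Pr(|T_\rho|>t\mid\varphi)}\ge\frac{\eta\Pr(\sigma\epsilon>t-rh')}{2\Pr(\sigma\epsilon>t-rh)}\longrightarrow\infty\quad(t\to\infty).$$
Hence no criterion improves on ReMT or ReP at all levels together.

## 6 Discussion and Conclusions

At a fixed acceptance probability, (2) lists all asymptotically admissible criteria, and (3) improves any criterion that is not on the list. ReWM is admissible under every loss considered here, although other losses admit further choices. Intersection criteria can be improved whether precision is measured by variance or by a 95% quantile range.

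The results of Sections 4 and 5 concern limiting distributions and give no rate in $n$. The quantile ranges are those of the sampling distribution, and we have not studied their estimation. Proposition 1 is proved for two arms with sampled units; for stratified and factorial designs we rely on the finite-dimensional limit used by ZR. Vanishing acceptance probabilities are not covered.

# Supplementary Material

## S1 Further Technical Details

The first lemma is a form of the Neyman–Pearson lemma. Put $\kappa=\min(p,1-p)/2$.

**Lemma S1.** *Let $F\in L^1$ and $\varphi\in\mathcal C$.*

*(i) Some $\psi_F\in\mathcal C$ thresholds $F$. For any such $\psi_F$, with threshold $a$,*
$$\Gamma_\varphi(F)=\mathbb E[F(\varphi-\psi_F)]=\mathbb E\big[|F-a|\,|\varphi-\psi_F|\big].\tag{S1}$$
*Thus $\Gamma_\varphi(F)=0$ exactly when $\varphi$ thresholds $F$. The function $\Gamma_\varphi$ is convex, positively homogeneous and 1-Lipschitz on $L^1$.*

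*(ii) If $\mathbb EF=0$, then $\mathbb E[F\varphi]\le\Gamma_\varphi(F)-\kappa\|F\|_1$.*

*(iii) If $\varphi$ is measurable for a $\sigma$-field $\mathcal G$ and thresholds a centered $F\ne0$, then it thresholds $\mathbb E[F\mid\mathcal G]$, which is nonzero.*

*Proof.* (i) Take a $p$-quantile $a$ of $F$ and randomize on $\{F=a\}$. Since $\mathbb E(\varphi-\psi_F)=0$ and $(F-a)(\varphi-\psi_F)\ge0$, the second equality in (S1) holds for every $\varphi$. So $\psi_F$ minimizes $\mathbb E[F\psi]$, which gives the first equality. The last claims hold because $\Gamma_\varphi$ is a maximum of linear functionals of norm at most one.

(ii) Use $\psi=p-\kappa(\operatorname{sign}F-\mathbb E\operatorname{sign}F)\in\mathcal C$ in the definition of $\Gamma_\varphi$.

(iii) Let $F'=\mathbb E[F\mid\mathcal G]$. For $\psi\in\mathcal C$, we have $\mathbb E[F'(\varphi-\psi)]=\mathbb E[F(\varphi-\mathbb E[\psi\mid\mathcal G])]\le0$. Hence $\Gamma_\varphi(F')=0$. Also $\mathbb E[F'\varphi]=\mathbb E[F\varphi]<0$ by (ii). ∎

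The remaining lemmas concern Section 4. Define the Hermite polynomials by $e^{tz-t^2/2}=\sum_n{\rm He}_n(z)t^n/n!$. For finitely supported multi-indices $\beta$, the products $H_\beta=\prod_j{\rm He}_{\beta_j}(Z_j)$ form an orthogonal basis of $L^2$, with $\mathbb EH_\beta^2=\beta!$. We write $|\beta|=\sum_j\beta_j$.

Let $c_n(L)=\mathbb E[L(\epsilon){\rm He}_n(\epsilon)]$, which vanishes for odd $n$. The function $c_2$ is continuous and positive on the compact set $\mathcal L$. Multiplying each $\zeta_{L,\rho}$ by $2/c_2(L)$ therefore changes neither $\mathcal K$ nor $\mathcal C^*$. In this section we accordingly take $c_2(L)=2$, and put $V=\sup_L\operatorname{var}L(\epsilon)<\infty$.

**Lemma S2.** *Every $F\in\mathcal K$ satisfies*
$$\|F\|_2\le2V\|F\|_1,\qquad\sum_\beta r^{-2|\beta|}\frac{(\mathbb E[FH_\beta])^2}{\beta!}\le4V^2r^{-4}\|F\|_1^2.\tag{S2}$$
*In particular, Condition 1 holds, and $L^1$ convergence in $\mathcal K$ implies weak $L^2$ convergence.*

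*Proof.* For finitely supported $t$ and $|\rho|\le1$,
$$\mathbb E\big[e^{\langle t,Z\rangle-|t|^2/2}\mid T_\rho\big]=e^{\langle t,\rho\rangle T_\rho-\langle t,\rho\rangle^2/2}.$$
Comparing coefficients gives $\mathbb E[H_\beta\mid T_\rho]=\rho^\beta{\rm He}_{|\beta|}(T_\rho)$. Hence
$$\mathbb E[\zeta_{L,\rho}H_\beta]=c_{|\beta|}(L)\rho^\beta\quad(\beta\ne0),\qquad\mathbb E[\zeta_{L,\rho}Q_B]=c_2(L)\rho^\top B\rho.\tag{S3}$$
By Parseval's identity, the multinomial theorem and the Cauchy–Schwarz inequality,
$$\big|\mathbb E[\zeta_{L,\rho}\zeta_{L',\rho'}]\big|=\Big|\sum_{n\ge2}\frac{c_n(L)c_n(L')}{n!}\langle\rho,\rho'\rangle^n\Big|\le V\langle\rho,\rho'\rangle^2.\tag{S4}$$

Let $F=\sum_i\pi_i\zeta_{L_i,\rho_i}$ be a finite nonnegative combination, and put $S=\sum_i\pi_i\rho_i\rho_i^\top$. Since the weights are nonnegative, (S4) gives $\|F\|_2^2\le V\|S\|^2$. By (S3), $\mathbb E[FQ_S]=2\|S\|^2$. Diagonalizing $S$ gives
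$$\mathbb EQ_S^4=12(\operatorname{tr}S^2)^2+48\operatorname{tr}S^4\le60\|S\|^4.$$
Two applications of Hölder's inequality yield
$$4\|S\|^4\le\|F\|_{4/3}^2\|Q_S\|_4^2\le\|F\|_1\|F\|_2\sqrt{60}\,\|S\|^2\le\sqrt{60V}\,\|F\|_1\|S\|^3.$$
Therefore
$$\|S\|\le2\sqrt V\|F\|_1,\tag{S5}$$
and the first inequality in (S2) follows.

The series in (S2) equals $\|\sum_i\pi_i\zeta_{L_i,\rho_i/r}\|_2^2$, which is at most $Vr^{-4}\|S\|^2$. This gives the second inequality.

The first inequality passes to $L^1$ limits by Fatou's lemma. It makes $L^1$-convergent sequences in $\mathcal K$ bounded, and so weakly convergent, in $L^2$. Their Hermite coefficients converge, so the second inequality also passes to limits. ∎

**Lemma S3.** *For $\pi\in\Pi$, the integrals of $\zeta_{L,\rho}$ over sets of finite measure increasing to the whole space converge in $L^2$, to a limit that does not depend on the sets. Moreover,*
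$$\mathcal K=\Big\{Q_A+\int\zeta_{L,\rho}\,d\pi:A\in\mathcal A,\ \pi\in\Pi\Big\},$$
*and such a sum is zero only if $A=0$ and $\pi=0$.*

*Proof.* The map $(L,\rho)\mapsto\zeta_{L,\rho}$ is bounded in $L^2$ and has continuous Hermite coefficients. It is therefore Bochner integrable for every finite measure $\nu$. With $S_\nu=\int\rho\rho^\top d\nu$, (S4) gives
$$\Big\|\int\zeta_{L,\rho}\,d\nu\Big\|_2^2\le V\iint\langle\rho,\rho'\rangle^2d\nu\,d\nu=V\|S_\nu\|^2.$$
Applied to restrictions of $\pi\in\Pi$, this shows that the integrals form a Cauchy sequence, that each $\int\rho_j^2d\pi$ is finite, and that $S_\pi\in\mathcal A$. By dominated convergence, the limit has Hermite coefficients $\int c_{|\beta|}(L)\rho^\beta d\pi$ for $|\beta|\ge2$, and zero for $|\beta|\le1$. These determine it. The degree-two part of $Q_A+\int\zeta_{L,\rho}\,d\pi$ is $Q_{A+S_\pi}$, which vanishes only if $A=0$ and $\pi=0$.

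The integrals lie in the closed convex cone $\mathcal K$. For a unit vector $u$ and $0<t\le r$, (S3) gives $\|t^{-2}\zeta_{L,tu}-Q_{uu^\top}\|_2^2\le Vt^4$. Hence $Q_{uu^\top}\in\mathcal K$, and the spectral theorem gives $Q_A\in\mathcal K$ for all $A\in\mathcal A$. This proves one inclusion.

For the other, let $F_n=\int\zeta_{L,\rho}\,d\pi_n\to F$ in $L^1$, with $\pi_n$ finitely supported. By (S5), the norms $\|S_{\pi_n}\|$ are bounded. Give the ball $\{|\rho|\le r\}$ the topology of coordinatewise convergence, which is compact and metrizable and has the usual Borel sets. The function $N(\rho)=\sum_j2^{-j}\rho_j^2$ is continuous and vanishes only at zero. The measures $\nu_n=N\pi_n$ have mass at most $\|S_{\pi_n}\|$.

Along a subsequence, $\nu_n\to\nu$ weakly on $\mathcal L\times\{|\rho|\le r\}$, and $S_{\pi_n}\to S\in\mathcal A$ entrywise. Define $\pi=\nu/N$ on $\{\rho\ne0\}$.

For finitely supported $u$, the function $\langle u,\rho\rangle^2/N(\rho)$, set to zero at $\rho=0$, is nonnegative and lower semicontinuous. Hence
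$$\int\langle u,\rho\rangle^2d\pi\le u^\top Su.$$
Thus $0\preceq S_\pi\preceq S$, and the same holds for every finite restriction of $\pi$. The Hilbert–Schmidt norm is monotone on $\mathcal A$, so $\pi\in\Pi$ and $A=S-S_\pi\in\mathcal A$.

For $|\beta|\ge3$ we have $|\rho^\beta|\le C_\beta N(\rho)^{3/2}$. So $c_{|\beta|}(L)\rho^\beta/N(\rho)$ extends continuously by zero at $\rho=0$, and
$$\mathbb E[FH_\beta]=\lim_n\mathbb E[F_nH_\beta]=\int c_{|\beta|}(L)\rho^\beta\,d\pi.$$
The degree-two part of $F$ is $Q_S$, and its lower parts vanish. Thus $F$ and $Q_A+\int\zeta_{L,\rho}\,d\pi$ have the same Hermite coefficients. ∎

**Lemma S4.** *Let $F\in\mathcal K$.*

*(i) For finite $s\le k$, $\mathbb E[F\mid Z_1,\dots,Z_s]$ has a real analytic version on $\mathbb R^s$ that is nondecreasing along rays from the origin.*

*(ii) If $F\ne0$, its distribution is continuous.*

*Proof.* Cauchy's estimate on the circle $|t|=\sqrt n$, together with $n!\le e\sqrt n(n/e)^n$ for $n\ge1$, gives
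$$|{\rm He}_n(z)|/\sqrt{n!}\le2(n+1)^{1/4}e^{\sqrt n|z|},\qquad z\in\mathbb C.\tag{S6}$$

(i) By (S2), $|\mathbb E[FH_\beta]|\le2Vr^{-2}\|F\|_1\,r^{|\beta|}\sqrt{\beta!}$. With (S6), this makes the Hermite series of the conditional expectation converge locally uniformly on $\mathbb C^s$. Its sum is analytic. By dominated convergence, these sums converge pointwise when $F_n\to F$ in $\mathcal K$.

It therefore suffices to check monotonicity for $F=\zeta_{L,\rho}$. Up to a constant, the continuous version of its conditional expectation is $\mathbb EL(\sum_{j\le s}\rho_jz_j+\sigma\epsilon)$, where $\sigma^2=1-\sum_{j\le s}\rho_j^2>0$. This is nondecreasing along rays, because $|\mu+\sigma\epsilon|$ increases stochastically with $|\mu|$.

(ii) Fix $j$, let $Z_{-j}$ denote the other coordinates, and expand
$$F=\sum_nb_n(Z_{-j})\,{\rm He}_n(Z_j)/\sqrt{n!}.$$
By (S2), $\sum_nr^{-2n}b_n^2<\infty$ almost surely. By (S6), for almost every $Z_{-j}$ the section of $F$ agrees almost everywhere with an entire function of $Z_j$.

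Consequently $\Pr(F=a\mid Z_{-j})\in\{0,1\}$, so $I(F=a)$ is almost surely a function of $Z_{-j}$. This holds for every $j$, so all nonconstant Hermite coefficients of $I(F=a)$ vanish. Hence $\Pr(F=a)\in\{0,1\}$. The value one is impossible for a centered nonzero $F$. ∎

## S2 Proofs of Theorems, Propositions and Corollaries

*Proof of Theorem 1.* The set $\mathcal C$ is convex and weakly compact in $L^2$. For integrable $\zeta$, the map $\psi\mapsto\mathbb E[\zeta\psi]$ is continuous on $\mathcal C$, being a uniform limit of such maps with bounded $\zeta$.

(i) Preorder $\mathcal C$ by risk. The criteria at least as good as a given one form a nonempty compact set. Along a chain these sets are nested, so they have a common point. By Zorn's lemma, every criterion has an admissible one at least as good. This proves completeness.

Now suppose that $\varphi$ thresholds a continuously distributed $F\in\mathcal K$, and that $\psi$ is at least as good. Then $\mathbb E[F\psi]\le\mathbb E[F\varphi]$, and (S1) gives $\psi=\varphi$.

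(ii) If (1) fails for every $\Delta>0$, there are $F_n\in\mathcal K$ with $\|F_n\|_1=1$ and $\Gamma_\varphi(F_n)\to0$. By Condition 1 and the Dunford–Pettis theorem, a subsequence converges weakly in $L^1$ to some $F\in\mathcal K$. Weak lower semicontinuity gives $\Gamma_\varphi(F)=0$. Lemma S1(ii) gives $\mathbb E[F\varphi]=\lim\mathbb E[F_n\varphi]\le-\kappa$. So $\varphi$ thresholds a nonzero member of $\mathcal K$, a contradiction. This proves (1).

Since $\mathcal K$ is not a linear space, $-\bar\zeta_\theta\notin\mathcal K$ for some $\theta$. Its distance from $\mathcal K$ is positive, so (1) gives $\eta>0$ with
$$\Gamma_\varphi(\bar\zeta_\theta+F)\ge\eta\quad\text{for all }F\in\mathcal K.\tag{S7}$$
We claim that some $\psi\in\mathcal C$ satisfies
$$\mathbb E[\zeta_\theta(\varphi-\psi)]-\eta\ge0,\qquad\mathbb E[\zeta_{\theta'}(\varphi-\psi)]\ge0\quad(\theta'\in\Theta).$$
Such a $\psi$ dominates $\varphi$.

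If none exists, compactness shows that the first inequality and finitely many others, indexed by $\theta_1,\dots,\theta_l$, are infeasible. As $\psi$ varies, their left sides form a compact convex set that misses the nonnegative orthant. Strict separation gives $\pi_0,\dots,\pi_l\ge0$ with
$$\Gamma_\varphi\Big(\pi_0\bar\zeta_\theta+\sum_{i=1}^l\pi_i\bar\zeta_{\theta_i}\Big)<\pi_0\eta.$$
Regret is nonnegative, so $\pi_0>0$. Dividing by $\pi_0$ contradicts (S7).

(iii) We use the subsequence splitting lemma (Albiac and Kalton, 2006, Section 5.2): every bounded sequence in $L^1$ has a subsequence $(f_n)$ and disjoint events $(S_n)$ such that $(f_nI(S_n^c))$ is uniformly integrable.

Apply it to members of the unit ball of $\mathcal V$ with $\mathbb E[|f_n|I(|f_n|>n)]\ge\eta>0$. Write $g_n=f_nI(S_n)$ and $h_n=f_n-g_n$. Along a further subsequence, $\|g_n\|_1\ge\eta/2$ and $h_n$ converges weakly. By Mazur's lemma, convex combinations of $h_{2n}-h_{2n+1}$ over successive disjoint blocks of indices tend to zero in norm. The same combinations of $g_{2n}-g_{2n+1}$ have disjoint supports and norms at least $\eta$.

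Normalizing the corresponding combinations of $f_{2n}-f_{2n+1}$ gives $F_n\in\mathcal V$ and disjoint events $E_n$ with
$$\|F_n\|_1=1,\qquad\mathbb E[|F_n|I(E_n^c)]\to0.$$
After discarding finitely many terms, $\Pr(\bigcup_nE_n)<\min(p,1-p)$.

On $E_n$, set $\varphi=1/(n+1)$ where $F_n>0$ and $\varphi=n/(n+1)$ elsewhere. Off $\bigcup_nE_n$, give $\varphi$ the constant value in $(0,1)$ that makes $\mathbb E\varphi=p$. Then
$$\Gamma_\varphi(F_n)\le\mathbb E[F_n^+\varphi+F_n^-(1-\varphi)]\to0.$$
Let $G=\sum_nI(E_n)\operatorname{sign}F_n$, so that $\mathbb E[F_nG]\to1$. Take the family $\{F\in\mathcal V:\mathbb E[FG]\ge0\}$, whose closed cone is not a linear space.

If $\psi$ dominated $\varphi$, the functional $F\mapsto\mathbb E[F(\varphi-\psi)]$ would be nonzero on $\mathcal V$ and nonnegative on this half-space. It would therefore equal $t\,\mathbb E[FG]$ for some $t>0$. This gives $\liminf\Gamma_\varphi(F_n)\ge t$, a contradiction. ∎

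*Proof of Theorem 2.* Write $F_j=\pi^{(j)}\cdot\zeta$ and $E_j=\{F_1=a_1,\dots,F_j=a_j\}$, with $E_0$ the whole space.

Suppose that $\varphi$ has the stated form and $\psi$ is at least as good. Assume inductively that $\psi=\varphi$ off $E_{j-1}$, so that their integrals over $E_{j-1}$ agree. If $a_j$ is infinite, $\varphi$ is identically zero or identically one on $E_{j-1}$, and $\psi=\varphi$ everywhere. Otherwise,
$$0\ge\mathbb E[F_j(\psi-\varphi)]=\mathbb E\big[|F_j-a_j|\,|\psi-\varphi|\,I(E_{j-1})\big].$$
In both cases $\psi=\varphi$ off $E_j$ and $\mathbb E[F_j(\psi-\varphi)]=0$. Summing over $j$ gives a combination with positive weights, so none of the risk inequalities is strict.

Conversely, let $\varphi$ be admissible. Suppose that $j\ge0$ steps have been constructed, which describe $\varphi$ off $E_j$, and that each $F_i$ is nonconstant on $E_{i-1}$. The earlier sums are constant on $E_{i-1}$, so the weight vectors are linearly independent. If $j=M$, they cannot all vanish in one coordinate, and we are done.

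Let $j<M$. If $E_j$ is null, or $\varphi$ is identically zero or one there, finish with the vector $(1,\dots,1)$ and an infinite threshold. Otherwise $\varphi$ is admissible under $\Pr(\cdot\mid E_j)$ at its conditional acceptance probability, since an improvement on $E_j$ would be an improvement overall. The cone of this conditional problem is finitely generated, hence closed, and satisfies Condition 1.

If this cone is a linear space, it contains the negative of the sum of its generators. Some combination of the $\zeta_m$ with positive weights is then constant on $E_j$, and we finish with that combination and that constant. If it is not a linear space, Theorem 1(ii) gives a combination $F_{j+1}$, nonconstant on $E_j$, that $\varphi$ thresholds there. The construction continues and ends within $M$ steps. ∎

*Proof of Proposition 1.* We have $\sum w_i=0$, $\sum w_i^2=1$ and $\max|w_i|=O(n^{-1/2})$. The identity
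$$\hat\tau-\tau=\frac1n\sum_i(W_i-\lambda_n)\left\{\frac{Y_i(1)}{\lambda_n}+\frac{Y_i(0)}{1-\lambda_n}\right\}$$
gives $T_n=\sum_iw_iU_i+o_P(1)$.

Let $Z^{(n)}_j=\sum_iw_ie_j(x_i)$, and let $\gamma$ be the law of $Z$ on $\mathbb R^k$ with the product topology. Almost surely, the sample covariance of any finite set of the $e_j$ tends to the identity, and $\max_{i\le n}e_j(x_i)^2/n\to0$ for each $j$. Under these conditions, the finite population central limit theorem (Li and Ding, 2017) shows that the law of $Z^{(n)}$ given the covariates converges to $\gamma$.

(i) The measures $\mu_n=\mathbb E[\varphi_nI(Z^{(n)}\in\cdot)]$ have mass $p$ and are bounded above by the laws of $Z^{(n)}$. They are tight, and any subsequential limit is bounded above by $\gamma$. Choose a subsequence with limit $\varphi\gamma$, where $\varphi\in\mathcal C$. This choice does not involve the outcomes.

Fix an outcome model, and write $f(x)=\mathbb E[U\mid x]$ and $\eta_i=U_i-f(x_i)$. Given the covariates and $W$, the terms $w_i\eta_i$ are independent and centered. Their total variance tends in probability to $1-|\rho|^2$, by the law of large numbers in each arm. For each tolerance, their Lindeberg sum has expectation at most $\mathbb E[\eta_1^2I(|\eta_1|>c\sqrt n)]$ for some $c>0$, which tends to zero.

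For bounded Lipschitz $g$, the conditional Lindeberg theorem therefore gives
$$\mathbb E[\varphi_ng(T_n)]=\mathbb E\Big[\varphi_n\bar g\Big(\sum_iw_if(x_i)\Big)\Big]+o(1),\qquad\bar g(t)=\mathbb Eg\big(t+\sqrt{1-|\rho|^2}\,\epsilon\big).$$
The mean square of $\sum_iw_if(x_i)-\sum_{j\le s}\rho_jZ_j^{(n)}$ is $\sum_{j>s}\rho_j^2$ for every $n$. Letting $n\to\infty$ along the subsequence and then $s\to k$, we obtain $\mathbb E[\varphi_ng(T_n)]\to\mathbb E[\varphi g(T_\rho)]$. Rerandomization has density $\varphi_n/p$ relative to complete randomization, so (i) follows.

(ii) Approximate $\varphi$ in $L^1(\gamma)$ by continuous $[0,1]$-valued functions of finitely many coordinates, and evaluate these at $Z^{(n)}$. Weak convergence and convergence in probability are metrizable. A diagonal choice therefore gives functions $\chi_n$ with
$$\mathbb E[\chi_nI(Z^{(n)}\in\cdot)]\to\varphi\gamma,\qquad p_n=\mathbb E[\chi_n\mid x_1,\dots,x_n]\to p\ \text{ in probability}.\tag{S8}$$
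Put $\varphi_n=p\chi_n/p_n$ if $p_n\ge p$, and $\varphi_n=1-(1-p)(1-\chi_n)/(1-p_n)$ otherwise. Then $\varphi_n$ has conditional mean $p$, and $\mathbb E|\varphi_n-\chi_n|=\mathbb E|p_n-p|\to0$. The argument for (i) now applies to the full sequence.

(iii) If $A$ has finitely many nonzero entries, then
$$G_n=Z^{(n)\top}AZ^{(n)}-\sum_iw_i^2h_A(x_i,x_i)=Q_A(Z^{(n)})+o_P(1).$$
For any symmetric $A$, orthonormality and centering of the $e_j$ give $\mathbb EG_n^2\le2\|A\|^2$. Truncating $A$ thus has an $L^2$ error that is small uniformly in $n$. It follows that the law of $(Z^{(n)},G_n)$ given the covariates converges weakly, in probability, to that of $(Z,Q_A)$. Since $Q_A$ has a continuous distribution, $\chi_n=I(G_n\le a)$ satisfies (S8). Adjust it as in (ii). ∎

*Proof of Theorem 3.* (i) Lemma S2 verifies Condition 1. By (S3), $\mathbb E[FQ_B]\ge0$ for all $F\in\mathcal K$ and $B\in\mathcal A$. For $B\neq0$ we thus have $Q_B\in\mathcal K$ and $-Q_B\notin\mathcal K$, so $\mathcal K$ is not a linear space. By Lemmas S3 and S4, the nonzero members of $\mathcal K$ are exactly the statistics in (2), and they have continuous distributions. Theorem 1(i) and (ii) give the claim.

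(ii) Inequalities (1) and (S2) give $\delta(\varphi)\ge\Delta/(2V)>0$. The feasible set in (3) is closed and convex in $L^2$, and is contained in $\mathcal K$. The objective is convex, continuous, and at least $(\delta(\varphi)-\sqrt2\|B\|)\|F\|_2$. Hence a minimizer $F^*$ exists. It is nonzero, because $\mathbb E[F^*Q_B]\ge\|Q_B\|_2^2>0$. Let $\psi=I(F^*\le a)\in\mathcal C^*$.

Fix $F\in\mathcal K$, and let $\psi_t\in\mathcal C$ threshold $F^*+tF$ for $t>0$. Minimality and (S1) give
$$\begin{aligned}t\,\mathbb E[FQ_B]&\le\Gamma_\varphi(F^*+tF)-\Gamma_\varphi(F^*)\\&\le\mathbb E[(F^*+tF)(\varphi-\psi_t)]-\mathbb E[F^*(\varphi-\psi_t)]\\&=t\,\mathbb E[F(\varphi-\psi_t)].\end{aligned}$$
Since $\Gamma_{\psi_t}(F^*+tF)=0$, we also have
$$\mathbb E\big[|F^*-a|\,|\psi_t-\psi|\big]=\Gamma_{\psi_t}(F^*)\le t\|F\|_1.$$
As $\Pr(F^*=a)=0$, it follows that $\psi_t\to\psi$ in probability when $t\downarrow0$. Thus $\mathbb E[F(\varphi-\psi)]\ge\mathbb E[FQ_B]$. Taking $F=\zeta_{L,\rho}$ and using (S3) proves (4).

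(iii) The feasible set and the objective are invariant under orthogonal transformations within tiers. By convexity, the Haar average of a minimizer over this compact group is again a minimizer. It is a function of $D_1,\dots,D_M$. ∎

*Proof of Corollary 1.* (i) Quadratic criteria are the case $\pi=0$ of (2). For squared error, $\int\zeta_{L,\rho}\,d\pi=Q_{S_\pi}$, so there are no others.

Carbery and Wright (2001) give an absolute constant $C$ such that $\Pr(|f|\le t\|f\|_2)\le C\sqrt t$ for all $t>0$ and every nonzero polynomial $f$ of degree at most two in finitely many independent standard normal variables. The bound passes to nonzero $L^2$ limits. Let $d=\inf_{\psi\in\mathcal C^*}\mathbb E|\varphi-\psi|$. If $F\in\mathcal K$ and $\|F\|_2=1$, then $\|F-a\|_2\ge1$, and (S1) gives
$$\Gamma_\varphi(F)\ge t\{d-\Pr(|F-a|\le t)\}\ge t(d-C\sqrt t).$$
Taking $t=d^2/(4C^2)$ gives $\delta(\varphi)\ge d^3/(8C^2)$.

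(ii) A complete class contains every admissible criterion. Let $A=\operatorname{diag}(1/j)$, and suppose that $I(Q_A\le a)=I(Q_B\le b)$ with $B\in\mathcal A$. For a finitely supported unit vector $u$, write $Z=tu+Z^\perp$ with $t=\langle u,Z\rangle$. Then $Q_A$ is $(u^\top Au)t^2+2\langle Au,Z^\perp\rangle t$ plus a function of $Z^\perp$, and similarly for $Q_B$.

With positive probability over $Z^\perp$, the accepted values of $t$ form a bounded interval of positive length. This forces $u^\top Bu>0$. Comparing midpoints gives
$$\Big\langle\frac{Au}{u^\top Au}-\frac{Bu}{u^\top Bu},\,Z^\perp\Big\rangle=0$$
with positive probability. The fixed vector in this product is orthogonal to $u$, so it must be zero.

Coordinate vectors $u$ show that $B$ is diagonal with positive entries. Normalized sums of two coordinate vectors then show that $B_{jj}=B_{11}/j$. Hence $\operatorname{tr}B=\infty$.

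(iii) If all losses are quadratic, the problem is the one for squared error. Otherwise $c_n(L)\ne0$ for some $L\in\mathcal L$ and some even $n\ge4$. Let $\pi$ be uniform on the sphere of radius $r$ in the coordinates of the first tier, and put $G=\int\zeta_{L,\rho}\,d\pi(\rho)$. By symmetry and Lemma S4, $G=g(\sqrt{D_1})$ with $g$ analytic. Theorem 3 shows that
$$\varphi=I\Big\{g(\sqrt{D_1})+\sum_{m\ge2}D_m\le a\Big\}$$
is admissible when $a$ gives acceptance probability $p$.

Suppose that $\varphi$ thresholds a nonzero $Q_A$. We have $\mathbb E[Q_A\mid D_1,\dots,D_M]=\sum_mb_m(D_m-k_m)$ for some $b_m\ge0$. By Lemma S1(iii), $\varphi=I(\sum_mb_mD_m\le b)$ for some $b$.

Since $p>0$, we have $g(t)<a$ on an interval of positive $t$. For almost every such $t$, the two descriptions of $\varphi$ must give the same simplex in $(D_2,\dots,D_M)$ at $D_1=t^2$. Hence $b_2>0$ and $a-g(t)=(b-b_1t^2)/b_2$. By analyticity this holds for all $t$, so $G$ is a polynomial of degree at most two.

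But for a coordinate $j$ of the first tier, (S3) gives $\mathbb E[G\,{\rm He}_n(Z_j)]=c_n(L)\int\rho_j^n\,d\pi\ne0$. This is a contradiction. ∎

*Proof of Corollary 2.* (i) A single factor with mean $p$ is admissible by Corollary 1.

For the converse, discard zero and repeated forms, and regard the rest as functions on $\mathbb R^s$. The set $O$ on which they are positive and pairwise distinct is open and has full measure. If $\varphi$ equals none of its factors, then two forms, say $q_1$ and $q_2$, are the largest on nonempty open symmetric cones $O_1,O_2\subset O$, respectively.

Suppose that $\varphi$ is admissible. By Theorem 3 and Lemmas S1(iii) and S4, it thresholds a nonconstant analytic $F$ on $\mathbb R^s$, at some level $a$, and $F$ is nondecreasing along rays. By continuity, $F=a$ on $\{\max_mq_m=1\}$. So for $m=1,2$,
$$F\big(z/\sqrt{q_m(z)}\big)=a\quad\text{on }O_m.$$
The left side is analytic on $\{q_m>0\}$. That set is either connected or the union of two opposite half-spaces, both of which meet $O_m$. The identity therefore holds throughout $\{q_m>0\}$.

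For $z\in O$, the nondecreasing function $t\mapsto F(tz)$ now takes the value $a$ at two distinct positive points. It is constant between them, and hence everywhere by analyticity. Thus $F=a$ on $O$, a contradiction.

(ii) Choose $t_0,t_1$ with $\Pr(|\epsilon|\le t_0)=\Pr(|\epsilon|>t_1)=p\alpha_0$. Apply (i) and Theorem 3(ii) to
$$\mathcal L=\{x^2\}\cup\{I(|x|>t):t_0\le t\le t_1\},$$
with $B$ diagonal and positive. The resulting $\psi$ strictly lowers all these risks for $0<|\rho|\le r$. Both $\varphi$ and $\psi$ are even functions of $Z$, so their squared-error risks are variances.

Under either criterion, the distribution function of $|T_\rho|$ is continuous and strictly increasing on $[0,\infty)$. Conditioning on acceptance multiplies probabilities by at most $1/p$. For $\alpha\in[\alpha_0,1-\alpha_0]$, the $1-\alpha$ quantile $t$ of $|T_\rho|$ under $\varphi$ therefore lies in $[t_0,t_1]$. Hence
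$$\Pr(|T_\rho|>t\mid\psi)<\Pr(|T_\rho|>t\mid\varphi)=\alpha,$$
and the corresponding quantile under $\psi$ is strictly smaller. ∎
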